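# A Short Proof of Causal Ordering Recovery for Poisson DAG Models via OverDispersion Scoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of Park and Raskutti (2015), which bounds the probability that OverDispersion Scoring (ODS) returns a wrong causal ordering for a Poisson directed acyclic graphical (DAG) model. The main idea is that a score is a single weighted average over pairs of observations, in which no observation has much weight. One bounded differences estimate therefore controls the whole score, and no individual conditional mean or variance has to be estimated accurately. The proof covers the entire stated range of the threshold parameter. For fixed degree $d$, it also improves the exponent $n^{1/(5+d)}$ to $n^{1/5}$. The original statement needs a correction when the causal ordering is not unique. We give a counterexample and prove the corrected statement for every DAG.

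## 1 Introduction

Multivariate counts are often modeled by a DAG in which each variable is Poisson given its parents. Park and Raskutti [1] observed that such a model reveals the directions of its edges: the conditional variance of a node exceeds its conditional mean until all of its parents have been conditioned on. Their ODS algorithm builds a causal ordering by repeatedly selecting the node with the smallest estimated excess. Their main result [1, Theorem 4.2] bounds its error probability by
$$C_1\exp\big(-C_2n^{1/(5+d)}+C_3\log\max\{n,p\}\big),$$
for $n$ samples, $p$ nodes and a moralized graph of maximum degree $d$.

Later work has enlarged the model class or changed the estimator. Park and Raskutti [2] treat quadratic variance functions, again with sample size of order $\log^{5+d}p$. G. Park and H. Park [3] analyze a moments ratio score and obtain a comparable bound in terms of the indegree. G. Park and S. Park [4] obtain sample size $d^2\log^9p$, with $d$ the indegree, by regression under a log-linear model. Zhou et al. [5] recover topological layers and refer to [2] for the consistency argument. Ni [6] gives a recent survey.

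The proof in [1] divides the sample into cells according to the values of the conditioning variables, and shows that the sample mean and variance are accurate in every retained cell. This raises three issues: (1) separate deviation bounds for means and variances must be combined over all cells; (2) every cell must be large, so the proof sets the threshold to $c_0=n^{-d/(5+d)}$, although the theorem allows any $c_0\le n^{-1/(5+d)}$; (3) the proof conditions on the data being bounded and on earlier selections being correct, and both conditions change the law of the sample.

In this paper, we avoid all three issues by treating each score as one statistic. Apart from the inequalities of Jensen and Markov, the only tool is McDiarmid's inequality [7]. The ingredients are known. The overdispersion identity is from [1], and the pair representation of a sample variance is classical [8]. Weighted sums of unbiased within-cell statistics are used for conditional independence testing by Canonne et al. [9] and Neykov et al. [10]. Combining bounded differences with the removal of rare large values is standard (see e.g. [11, 12]). Our contribution is the resulting analysis of ODS.

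Section 2 defines the model, and Section 3 recalls the overdispersion identity and identifiability. Section 4 describes the algorithm and states the theorem, together with the correction it needs. Proofs are in the supplementary material, where Section S2 proves the main theorem.

## 2 Poisson DAG Models

In this section, we fix notation. Let $G$ be a DAG on $V=\{1,\dots,p\}$. Write $\mathrm{Pa}(k)$ for the parents of $k$, and $\mathrm{Nd}(k)$ for the nodes other than $k$ that are not descendants of $k$. In a Poisson DAG model, the law of $X=(X_1,\dots,X_p)$ factorizes along $G$ with Poisson conditionals, so that
$$X_k\mid X_{\mathrm{Nd}(k)}\sim\mathrm{Poisson}(g_k),\qquad g_k=g_k(X_{\mathrm{Pa}(k)}).\tag{1}$$
The rate functions $g_k$ are arbitrary.

A *valid prefix* is a sequence of distinct nodes in which each node is preceded by all of its parents. We identify a prefix with its set of nodes when convenient. A *causal ordering* is a valid prefix of length $p$, and $\mathcal E$ denotes the set of causal orderings.

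Let $A$ be a valid prefix and $k\notin A$. Since $A$ contains all ancestors of its members, $A\subseteq\mathrm{Nd}(k)$. We call $k$ *ready* if $\mathrm{Pa}(k)\subseteq A$, that is, if appending $k$ keeps the prefix valid. By acyclicity, a ready node exists whenever $A\ne V$.

## 3 Identifiability

In this section, we recall why overdispersion detects a missing parent. For $S\subseteq\mathrm{Nd}(k)$ and a value $x$ of positive probability, (1) and the law of total variance give
$$v_{k,S}(x):=\mathrm{Var}(X_k\mid X_S=x)-\mathbb E(X_k\mid X_S=x)=\mathrm{Var}(g_k\mid X_S=x).\tag{2}$$
Both sides are read as $+\infty$ if the conditional second moment is infinite, which cannot happen under Assumption 4.1 below. The right side vanishes when $\mathrm{Pa}(k)\subseteq S$.

**Theorem 3.1** (Park and Raskutti [1]). *Consider the Poisson DAG models in which $\mathrm{Var}(g_k\mid X_S)>0$ whenever $S\subseteq\mathrm{Nd}(k)$ omits a parent of $k$. Within this class, the law of $X$ determines $G$.*

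We include a proof in Section S1 for completeness. The rest of the paper uses only (2).

## 4 Algorithm

The *moralized graph* joins two nodes if they are adjacent in $G$ or share a child. Let $\mathcal N(k)\supseteq\mathrm{Pa}(k)$ be the neighborhood of $k$ in this graph, and let $d$ be its maximum degree. We assume $d\ge1$, since otherwise every ordering is causal.

ODS estimates the moralized graph, then the ordering, then the edges. The theorem concerns the second step and, as in the proof in [1], takes the moralized graph as given. If that graph is estimated, even from the same data, one adds the probability of estimating it wrongly to the bounds below.

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X$, and let $c_0>0$ be a threshold. For a set $S$, the *cell* of a value $x$ is $\{i:X_S^{(i)}=x\}$, and $n(x)$ is its size. For $S=\emptyset$ there is a single cell. A cell is *retained* if $n(x)\ge\max\{c_0n,2\}$. The lower bound 2 only excludes cells whose sample variance is undefined. With $N$ the total size of the retained cells, the overdispersion score is
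$$\hat s(k,S)=\sum_{x\text{ retained}}\frac{n(x)}{N}\big(\hat\sigma^2(x)-\hat\mu(x)\big).\tag{3}$$
Here $\hat\mu(x)$ and $\hat\sigma^2(x)$ are the sample mean and variance of $X_k$ in the cell. As in [1], the variance has denominator $n(x)-1$.

**Algorithm 1: the ordering step of ODS.**

1. For $j=1,\dots,p-1$, put $A=\{\hat\pi_1,\dots,\hat\pi_{j-1}\}$ and choose
$$\hat\pi_j\in\arg\min_{k\in K_j}\hat s\big(k,\mathcal N(k)\cap A\big).$$
2. Let $\hat\pi_p$ be the remaining node.

The first candidate set is $K_1=V$. For $j\ge2$, the *neighbor rule* of [1] takes $K_j=\mathcal N(\hat\pi_{j-1})\setminus A$. The *full rule*, used with a different score in [3], takes $K_j=V\setminus A$. Our proof treats both at once.

### 4.1 Computational Complexity

The set $\mathcal N(k)\cap A$ changes only when a neighbor of $k$ is selected. If scores are stored, either rule therefore evaluates at most $p(d+1)$ of them. This is the same order as in [1].

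### 4.2 Statistical Guarantees

In this section, we state the recovery theorem under the conditions of [1].

**Assumption 4.1.** There are constants $m>0$ and $M<\infty$ such that, for every $k\in V$:

(A1) $\mathrm{Var}(g_k\mid X_S)>m$ almost surely whenever $S\subseteq\mathrm{Nd}(k)$ omits a parent of $k$.

(A2) $\mathbb E\exp(g_k)<M$.

In [1], (A1) is imposed for all $S\subseteq V$ that omit a parent, which is a stronger requirement. Note that (A2) forces $M>1$.

**Theorem 4.2** (Recovery of a causal ordering). *Suppose that Assumption 4.1 holds and $c_0\le n^{-1/(5+d)}$. Outside an event of probability at most*
$$C_1\exp\big(-C_2n^{1/(5+d)}+C_3\log\max\{n,p\}\big),\tag{4}$$
*Algorithm 1 selects a ready node whenever its current prefix is valid and some candidate is ready. In particular, (4) bounds $\mathbb P(\hat\pi\notin\mathcal E)$*

*(a) under the neighbor rule, if the causal ordering is unique;*

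*(b) under the full rule, for every DAG.*

*One may take $C_2=\min\{1/2,\,m^2/128\}$, $C_3=4$, and $C_1$ depending only on $m,M,d$. If $c_0\le n^{-d/(5+d)}$, then $C_1$ can be taken to depend only on $m$ and $M$.*

Case (a) is the setting of the proof in [1], which treats the next node of a fixed ordering as a candidate and all other candidates as overdispersed. The last sentence of the theorem includes the threshold used in that proof.

The proof has a free truncation level. A different choice of that level gives the following sharper bound.

**Corollary 4.3.** *Suppose that Assumption 4.1 holds, and let $q=(2M)^{-d}$. For any $c_0\le q/2$, the conclusions of Theorem 4.2 hold with (4) replaced by*
$$(5+8M/m)\,pn^3\exp\big(-C_2(q^2n)^{1/5}\big).$$

Thus a sample size of order $(2M)^{2d}\log^5\max\{n,p\}$ suffices, and the power of the logarithm does not grow with $d$.

The statement in [1] uses the neighbor rule without mentioning uniqueness. Read literally for all DAGs, it is false, because the rule may offer no ready candidate.

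**Proposition 4.4.** *There is a five-node Poisson DAG model satisfying the assumptions of [1] on which the neighbor rule never returns a causal ordering, whatever the data.*

When no candidate is ready, every available choice is wrong. Theorem 4.2 shows that, up to probability (4), this is the only way the neighbor rule can fail on any DAG.

# Supplementary Material

## S1 Proof of Theorem 3.1

*Proof.* We follow the induction of [1]. Suppose that two models in the class, with graphs $G$ and $G'$, have the same law. Let $A\neq V$ be a valid prefix for both, and let $k$ be ready in $G$. By (2) and the hypothesis, for every $S\subseteq A$,
$$\mathrm{Pa}_G(k)\subseteq S\iff v_{k,S}\equiv0\iff\mathrm{Pa}_{G'}(k)\subseteq S.$$
Taking $S=\mathrm{Pa}_G(k)$ and then $S=\mathrm{Pa}_{G'}(k)$ shows that the two parent sets agree. Appending $k$ therefore gives a longer prefix valid for both graphs. Starting from the empty prefix, we obtain $G=G'$. $\square$

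## S2 Proof of Theorem 4.2

*Proof.* Put $q=(2M)^{-d}\le1/2$ and $C_2=\min\{1/2,m^2/128\}$. We need one estimate for a single score, proved in Section S2.1.

**Proposition S.1.** *Suppose that $c_0\le q/2$ and $3\le L\le(q^2n)^{1/5}$. Fix $k$ and $S\subseteq\mathrm{Nd}(k)$ with $|S|\le d$. Outside an event of probability at most $(3+8M/m)\,n^2e^{-C_2L}$, some cell is retained and*
$$\hat s(k,S)<m/2\ \text{ if }\mathrm{Pa}(k)\subseteq S,\qquad \hat s(k,S)>m/2\ \text{ otherwise}.\tag{5}$$

There are at most $p2^d$ pairs $(k,S)$ with $S\subseteq\mathcal N(k)\cap\mathrm{Nd}(k)$. Under the hypotheses of the proposition, $2^d\le q^{-2}\le n$. Hence (5) holds for all these pairs, except with probability at most
$$(3+8M/m)\,pn^3e^{-C_2L}.\tag{6}$$
When it does, every valid prefix gives ready nodes a score below $m/2$ and all other remaining nodes a score above $m/2$. So the algorithm selects a ready candidate whenever there is one.

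The full rule always offers a ready candidate. So does the neighbor rule when the ordering is unique: consecutive nodes must then be joined by an edge, since otherwise they could be swapped.

Finally, take $L=n^{1/(5+d)}$. Let $L_0=4M^2$ if $c_0\le L^{-d}$, and let $L_0=(4M^2)^d$ otherwise, in which case we still have $c_0\le1/L$. In both cases, $L\ge L_0$ gives
$$L\ge3,\qquad q^2n=L^5\big(L/(4M^2)\big)^d\ge L^5,\qquad c_0\le q^2\le q/2.$$
Then (6) applies, and it is at most (4) with $C_3=4$ and $C_1=3+8M/m+e^{C_2L_0}$. If $L<L_0$, then (4) exceeds 1 and there is nothing to prove. $\square$

Corollary 4.3 follows from (6) with $L=(q^2n)^{1/5}$. If this $L$ is below 3, the claimed bound exceeds $5e^{-3/2}>1$.

### S2.1 Proof of Proposition S.1

We use McDiarmid's inequality [7] in the following form. Let $F$ be a function of $r$ independent variables that changes by at most $b$ when any one variable changes. Then, for $t>0$, each of $\mathbb P(F-\mathbb EF\ge t)$ and $\mathbb P(F-\mathbb EF\le-t)$ is at most $\exp(-2t^2/(rb^2))$.

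*Proof.* By (1) and (A2), every node $j$ satisfies $\mathbb E2^{X_j}=\mathbb Ee^{g_j}<M$.

**Many observations are retained.** Write $|x|$ for the sum of the coordinates of $x$. Jensen's inequality gives $\mathbb EX_j\le\log_2M$, and then
$$M^{-d}\le\mathbb E2^{-|X_S|}\le\max_x\mathbb P(X_S=x)\sum_x2^{-|x|}\le2^d\max_x\mathbb P(X_S=x).$$
So some value has probability at least $q$. By McDiarmid's inequality, its cell has size at least $qn/2$, except with probability at most $e^{-q^2n/2}$. Since $qn/2\ge c_0n$ and $qn/2\ge q^2n\ge L^5\ge2$, a cell of that size is retained. Hence
$$\mathbb P(N<L^5)\le e^{-L/2}.\tag{7}$$

**The score is an average over pairs.** Put $Y_i=X_k^{(i)}$ and $h(a,b)=a(a-b-1)$. In a cell of size $r\ge2$, summing over ordered pairs gives
$$\frac1{r(r-1)}\sum_{i\ne l}h(Y_i,Y_l)=\frac{r\sum_iY_i^2-(\sum_iY_i)^2}{r(r-1)}-\frac1r\sum_iY_i=\hat\sigma^2-\hat\mu .$$
Therefore
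$$\hat s:=\hat s(k,S)=\sum_{i\ne l}w_{il}\,h(Y_i,Y_l),\tag{8}$$
where $w_{il}=1/(N(n(x)-1))$ if $i$ and $l$ share a retained cell $x$, and $w_{il}=0$ otherwise. When $N>0$, the weights sum to 1, and the pairs containing a given retained index have total weight $2/N$. When $N=0$, all weights are zero.

Let $\mathcal F$ be generated by $X_S^{(1)},\dots,X_S^{(n)}$. Given $\mathcal F$, the weights are fixed, the $Y_i$ are independent, and those in cell $x$ have the law of $X_k$ given $X_S=x$. For distinct $i,l$ in that cell, it follows that $\mathbb E[h(Y_i,Y_l)\mid\mathcal F]=v_{k,S}(x)$. By (2) and (A1), on $\{N>0\}$,
$$\mathbb E[\hat s\mid\mathcal F]=0\ \text{ if }\mathrm{Pa}(k)\subseteq S,\qquad \mathbb E[\hat s\mid\mathcal F]>m\ \text{ otherwise}.\tag{9}$$

**The average concentrates.** Write $\hat s=U+R$, where $U$ collects the terms of (8) with $\max\{Y_i,Y_l\}\le L$. For nonnegative integers $a,b$ we have $|h(a,b)|\le\max\{a,b\}^2$. Changing one of the $N$ retained $Y_i$ therefore changes $U$ by at most $2L^2\cdot2/N$. On $\{N\ge L^5\}$, McDiarmid's inequality gives
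$$\mathbb P\Big(\big|U-\mathbb E[U\mid\mathcal F]\big|\ge\frac m4\ \Big|\ \mathcal F\Big)\le2\exp\Big(-\frac{m^2N}{128L^4}\Big)\le2e^{-m^2L/128}.\tag{10}$$

The weights sum to at most 1, so the same bound on $h$ gives $|R|\le\sum_iY_i^2\mathbf 1\{Y_i>L\}$. Since $y^22^{-y}$ decreases for $y\ge3$ and $\mathbb E2^{Y_i}<M$, we get $\mathbb E|R|\le nML^22^{-L}$. By Markov's inequality and $L^2\le n$,
$$\mathbb P\Big(\big|R-\mathbb E[R\mid\mathcal F]\big|\ge\frac m4\Big)\le\frac{8\,\mathbb E|R|}{m}\le\frac{8M}{m}\,n^2e^{-L/2}.\tag{11}$$

By (7), (10) and (11), we have $N>0$ and $|\hat s-\mathbb E[\hat s\mid\mathcal F]|<m/2$, except with probability at most $(3+8M/m)\,n^2e^{-C_2L}$. Together with (9), this gives (5). $\square$

## S3 Proof of Proposition 4.4

This section is not used in the proof of Theorem 4.2.

*Proof.* Take the graph $1\to2\to5\leftarrow4\leftarrow3$. A causal ordering starts with 1 or 3, so by symmetry suppose that $\hat\pi_1=1$. The neighbor rule gives $K_2=\{2\}$ and then $K_3=\{4,5\}$. Both 4 and 5 must follow node 3, which has not been selected. Hence $\hat\pi\notin\mathcal E$.

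It remains to give rates satisfying the assumptions. Let
$$g_1=g_3=1,\qquad g_2=1+X_1,\qquad g_4=1+X_3,\qquad g_5=1+X_2+X_4.$$
The identity $\mathbb Ee^{tX_k}=\mathbb E\exp((e^t-1)g_k)$ shows that $X_1,\dots,X_4$ have all exponential moments. Since $X_2$ and $X_4$ are independent, (A2) holds.

We verify (A1) in the stronger form of [1]. Let $S\subseteq V$ omit a parent $l$ of $k$. The law of total variance gives
$$\mathrm{Var}(g_k\mid X_S)\ge\mathbb E\big[\mathrm{Var}(X_l\mid X_{V\setminus\{l\}})\mid X_S\big].$$
Node $l$ has exactly one child. Given all other variables, its mass function therefore has the form $f(x)\propto\lambda^x(x+u)^y/x!$, with $\lambda=g_l/e\ge1/e$, $u\ge1$ and $y=X_k\ge0$. Put
$$\rho(x)=\frac{f(x+1)}{f(x)}=\frac{\lambda}{x+1}\Big(1+\frac1{x+u}\Big)^y,$$
and let $x$ be a mode of $f$.

If $x=0$, then $\rho(x)\ge1/e$. If $x\ge1$, then $\rho(x-1)\ge1$, that is, $(1+\frac1{x+u-1})^y\ge x/\lambda$. Since $(1+1/t)^t$ increases in $t$ and $\frac{x+u-1}{x+u}\ge\frac x{x+1}$, we have $1+\frac1{x+u}\ge(1+\frac1{x+u-1})^{x/(x+1)}$. Hence
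$$\rho(x)\ge\frac\lambda{x+1}\Big(\frac x\lambda\Big)^{x/(x+1)}=\frac x{x+1}\Big(\frac\lambda x\Big)^{1/(x+1)}\ge\frac12(ex)^{-1/(x+1)}\ge\frac1{2e}.$$

In both cases $\rho(x)>1/6$, so $\max f\le6/7$. For independent $Z,Z'$ with mass function $f$,
$$\mathrm{Var}(Z)=\tfrac12\mathbb E(Z-Z')^2\ge\tfrac12\mathbb P(Z\ne Z')\ge\tfrac12(1-\max f)\ge\tfrac1{14}.$$
Thus (A1) holds with $m=1/15$. $\square$
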